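# On a substitute for the cutting plane property and its application to Bregman proximal methods for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman proximal methods are known to converge for paramonotone and pseudomonotone$_*$ maps, because these maps have the cutting plane property. We show that upper semicontinuous pseudomonotone maps with compact convex values satisfy a local, one-sided monotonicity inequality which can serve as a substitute. We deduce that on a polyhedron in $\mathbb R^n$, with a locally Hölder kernel and steps bounded away from zero, the Bregman proximal point method and its inexact version converge to a solution of every solvable variational inequality with a continuous pseudomonotone map. No modulus of continuity of the map and no nondegeneracy is assumed. For multivalued maps we obtain convergence of the exact entropic method, with steps also bounded above, when the map is weakly monotone or semialgebraic. On a polytope, these two restrictions can be removed by adapting the kernel to the map.

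*Keywords:* Pseudomonotone maps; Paramonotone maps; Cutting plane property; Bregman proximal point method.

*AMS Subject Classification:* 49J40; 47H05; 47H04; 65K15.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be closed and convex and let $T:K\to 2^{\mathbb R^n}$. A point $x\in K$ solves the Stampacchia variational inequality if some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge 0$ for all $y\in K$. We write $S(T,K)$ for the set of solutions. The map has the *cutting plane property* if
$$
x\in S(T,K),\quad y\in K,\quad y^*\in T(y),\quad \langle y^*,x-y\rangle\ge0\quad\Longrightarrow\quad y\in S(T,K). \tag{1}
$$
Paramonotone maps [1, 2] have this property. So do pseudomonotone$_*$ maps, introduced in [3] and extended to the multivalued case by Hadjisavvas and Schaible [4]. The latter authors proved that (1), required on all compact convex subsets, essentially characterizes these maps among pseudomonotone ones. They suggested that this is therefore the right class for algorithms whose analysis rests on (1).

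The main algorithm of this kind is the Bregman proximal point method
$$
0\in \mu_kT(x_k)+M'(x_k)-M'(x_{k-1}).
$$
Here the gradient of the kernel $M$ usually blows up at the boundary of $K$, so the subproblems are unconstrained. In exchange, one cannot pass to the limit at a cluster point on the boundary. Property (1) is the standard way to recognize such a point as a solution; see [2, 5, 6] for paramonotone maps and [7] for pseudomonotone$_*$ maps.

This assumption excludes very simple problems. For $T(s,t)=(-t,s)$ on $\mathbb R\times\mathbb R_+$, the point $y=(-1,0)$ satisfies the premise of (1) for every solution $x$, but is not a solution. Some special situations in which (1) can be avoided are studied in [8]. For monotone maps, one can also assume that there is an interior zero [9], or replace the Bregman distance by a logarithmic-quadratic one [10]. The closest result we know is due to Orabona [11]. He proved convergence of an explicit entropic method for smooth convex–concave saddle problems by a direct argument at the boundary.

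In this paper we show that the method does not need (1) for *continuous pseudomonotone* maps. Let $K$ be a polyhedron, let the kernel be locally Hölder continuous, and let the steps be bounded away from zero. Then the iterates converge to a solution whenever one exists (Theorem 4.1). The theorem also covers the inexact method of [6], and maps that are multivalued in the interior of $K$.

For monotone or Lipschitz maps, iterates that approach a boundary point with short steps cannot escape from it. For continuous pseudomonotone maps they can (Example 4.2), so a different idea is needed. We show that near a point where the pseudomonotone$_*$ condition fails, in a sense made precise in Section 2, the map satisfies a one-sided monotonicity inequality up to a constant factor. This does not stop the iterates from drifting along the boundary, but it stops them from drifting back and forth.

Section 5 treats maps that are multivalued on the boundary too, for the exact method with steps bounded above and away from zero. With the entropy kernel, we prove convergence for pseudomonotone maps that are weakly monotone or semialgebraic. Weak monotonicity is the usual condition making the subproblems well posed [4, 12]. On a polytope, every pseudomonotone map with the regularity stated below admits a kernel for which the method converges. We do not settle whether one fixed kernel, such as the entropy, works for all of these maps.

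We now fix the notation. **Throughout, $T$ is upper semicontinuous with nonempty, compact, convex values.** We write $B(a,r)$ for the closed ball, $d(x,E)$ for the distance to a set, and $t_+=\max\{t,0\}$. Set
$$
g(x,w)=\max_{x^*\in T(x)}\langle x^*,w-x\rangle .
$$
The map $T$ is bounded on compact sets and $g$ is upper semicontinuous. By the minimax theorem, $x\in S(T,K)$ if and only if $g(x,w)\ge0$ for all $w\in K$. The map $T$ is *pseudomonotone* if, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,
$$
\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0 .
$$
Equivalently, $g(x,y)\ge0$ implies $g(y,x)\le0$. It is *weakly monotone* on a set if $\langle x^*-y^*,x-y\rangle\ge-L\|x-y\|^2$ there, for some $L\ge0$.

## 2 A substitute for the cutting plane property

A monotone map satisfies $\langle x^*,a-x\rangle\le\langle a^*,a-x\rangle$ whenever $a^*\in T(a)$ and $x^*\in T(x)$. Pseudomonotonicity compares only the signs of these two numbers. We show that it also compares their sizes, as soon as there is a feasible point about which $a$ and $x$ disagree. The proof is a quantitative use of the fact that pseudomonotone maps are properly quasimonotone (see [13]).

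**Theorem 2.1** *Let $T$ be pseudomonotone, $a\in K$, $a^*\in T(a)$, and let $Q\subseteq K$ be compact. Suppose that some $w\in K$ satisfies*
$$
\langle a^*,w-a\rangle>0\qquad\text{and}\qquad g(x,w)<0\ \text{ for all }x\in Q .
$$
*Then there exists $C>0$ such that*
$$
\langle x^*,a-x\rangle\le C\,\langle a^*,a-x\rangle_+\qquad\text{for all }x\in Q,\ x^*\in T(x). \tag{2}
$$

*Proof* The set where $g(\cdot,w)<0$ is open in $K$ and contains $Q$. Hence there is $\varepsilon>0$ such that $g(m,w)<0$ for every point
$$
m=\frac{x+\varepsilon a+\beta w}{1+\varepsilon+\beta},\qquad x\in Q,\quad 0\le\beta\le\varepsilon . \tag{3}
$$
Put $\gamma=\langle a^*,w-a\rangle$. Let $L>0$ bound $|\langle x^*,a-x\rangle|$ and $|\langle x^*,w-x\rangle|$ for $x\in Q$, $x^*\in T(x)$. We prove (2) with $C=L/(\varepsilon\gamma)$.

Fix $x,x^*$ and set $A=\langle a^*,a-x\rangle$. If $A\le0$, then (2) follows from pseudomonotonicity. If $A>\varepsilon\gamma$, it follows from the choice of $L$. In the remaining case, take $\beta=A/\gamma\in(0,\varepsilon]$ in (3) and choose $m^*\in T(m)$. Then
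$$
(1+\varepsilon+\beta)\langle a^*,m-a\rangle=-A+\beta\gamma=0,
$$
so pseudomonotonicity gives $\langle m^*,a-m\rangle\le0$. We also have $\langle m^*,w-m\rangle<0$. Since
$$
(x-m)+\varepsilon(a-m)+\beta(w-m)=0,
$$
it follows that $\langle m^*,x-m\rangle>0$. A second use of pseudomonotonicity yields $\langle x^*,m-x\rangle\le0$, that is,
$$
\varepsilon\langle x^*,a-x\rangle+\beta\langle x^*,w-x\rangle\le0 .
$$
Therefore $\langle x^*,a-x\rangle\le\beta L/\varepsilon=CA$. □

To see the connection with [4], let $a^*\in T(a)$ and $b^*\in T(b)$ both be orthogonal to $b-a$, with $0\notin T(b)$. The pseudomonotone$_*$ condition requires $a^*$ to be a positive multiple of an element of $T(b)$. For a general pseudomonotone map we have the following alternative.

**Corollary 2.2** *Let $T$ be pseudomonotone, $a\in K$, $b\in\operatorname{int}K$ and $0\notin T(b)$. Let $a^*\in T(a)\setminus\{0\}$ satisfy $\langle a^*,b-a\rangle=0$. Then either $a^*$ is a positive multiple of an element of $T(b)$, or (2) holds on a neighbourhood $Q$ of $b$.*

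*Proof* Suppose that $T(b)$ does not meet $\mathbb R_+a^*$. As in [4, Theorem 4.1], separation provides $v$ with $\langle a^*,v\rangle\ge0>\max_{b^*\in T(b)}\langle b^*,v\rangle$. Adding a small positive multiple of $a^*$ to $v$ makes both inequalities strict. Apply Theorem 2.1 with $w=b+tv$ for a small $t>0$, and with $Q$ a small ball around $b$. □

## 3 The Bregman proximal point method

From now on $K$ is a polyhedron with nonempty interior. Other polyhedra, such as the probability simplex, are covered by working in their affine hull and projecting $T$ on its direction space.

**Definition 3.1** A *kernel* is a continuous, strictly convex function $M:K\to\mathbb R$, differentiable on $\operatorname{int}K$, such that for every $x\in K$ the function
$$
\Phi_x(y)=M(x)-M(y)-\langle M'(y),x-y\rangle,\qquad y\in\operatorname{int}K,
$$
has bounded sublevel sets.

For a polytope $P\subseteq K$, $t\in[0,1]$ and $s\ge0$, define
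$$
\omega_P(t)=\max_{u,w\in P}\big[(1-t)M(u)+tM(w)-M((1-t)u+tw)\big],
$$
$$
\psi_P(s)=\sup\{t\in[0,1]:\ st\le\omega_P(t)\}.
$$
The expression in brackets is concave in $t$ and vanishes at $0$. Hence $\omega_P(t)/t$ is nonincreasing. The function $\psi_P$ is also nonincreasing, and Fubini's theorem gives
$$
\int_0^\infty\psi_P(s)\,ds=\int_0^1\frac{\omega_P(t)}{t}\,dt. \tag{4}
$$
We call $M$ a *Dini kernel* if (4) is finite for every polytope $P\subseteq K$.

If $M$ is Hölder continuous with exponent $\beta\in(0,1)$ on bounded sets, then $\omega_P(t)=O(t^\beta)$, so $M$ is a Dini kernel. An example is $\sum_j(x_j^2-\sqrt{x_j})$ on $\mathbb R^n_+$. Another is the *entropy*
$$
M(x)=\sum_{j=1}^J\ell_j(x)\log\ell_j(x),
$$
where the $\ell_j$ are nonconstant affine functions and $K=\{x:\ell_j(x)\ge0,\ j=1,\dots,J\}$ contains no line. The entropy is locally Hölder with every exponent $\beta<1$.

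We state the method in the inexact form of Solodov and Svaiter [6]. Fix $\sigma\in[0,1)$ and $\underline\mu>0$.

**Algorithm 1** (i) Choose $x_0\in\operatorname{int}K$.

(ii) Given $x_{k-1}$, choose $\mu_k\ge\underline\mu$ and find $x_k\in\operatorname{int}K$, $y_k\in K$ and $y_k^*\in T(y_k)$ such that
$$
\mu_ky_k^*+M'(x_k)-M'(x_{k-1})=0,\qquad \Phi_{y_k}(x_k)\le\sigma\,\Phi_{y_k}(x_{k-1}).
$$

For $\sigma=0$ we have $y_k=x_k$, which is the *exact* method. Our results concern any infinite sequence generated in this way, and the steps need not be unique.

Exact steps exist, for instance, if $K$ is bounded and $\|M'\|\to\infty$ at the boundary. Indeed, the minimizer $\pi(x^*)$ of $M+\langle\mu_kx^*-M'(x_{k-1}),\cdot\rangle$ on $K$ is then interior and depends continuously on $x^*$. Kakutani's theorem applies to $(x,x^*)\mapsto\{\pi(x^*)\}\times T(x)$.

The next two statements are standard (compare [6, 14]). We include their short proofs.

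**Lemma 3.2** *Let $M$ be a kernel.*

*(i) For every bounded set $Y\subseteq\operatorname{int}K$ and $r>0$ there is $\eta>0$ such that $\Phi_x(y)\ge\eta$ whenever $y\in Y$, $x\in K$ and $\|x-y\|\ge r$.*

*(ii) For every $x\in K$, $\Phi_x(y)\to0$ as $y\to x$.*

*Proof* (i) The function $x\mapsto\Phi_x(y)$ is convex, nonnegative and zero at $y$, so we may assume $\|x-y\|=r$. By convexity,
$$
\Phi_x(y)\ge M(x)+M(y)-2M\big(\tfrac{x+y}2\big).
$$
Strict convexity and compactness bound the right side away from zero.

(ii) Since $K$ is a polyhedron, $2y-x\in K$ for all $y\in K$ near $x$. Convexity then gives $0\le\Phi_x(y)\le M(x)-2M(y)+M(2y-x)$, and the right side tends to $0$. □

Property (ii) is one of the classical axioms for Bregman functions. Pauwels [14, Theorem 1] proved that, for a continuous Legendre function on a compact convex set, it holds only if the set is a polytope. Thus polyhedra are the natural setting here.

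Put $\delta_k=\Phi_{y_k}(x_{k-1})$. The function $w\mapsto\Phi_w(x_k)-\Phi_w(x_{k-1})$ is affine with gradient $\mu_ky_k^*$. Evaluating it at $y_k$, we obtain
$$
\Phi_w(x_k)-\Phi_w(x_{k-1})\le\mu_k\langle y_k^*,w-y_k\rangle-(1-\sigma)\delta_k\qquad\text{for all }w\in K. \tag{5}
$$

**Proposition 3.3** *Let $M$ be a kernel, $T$ be pseudomonotone and $S(T,K)\neq\emptyset$. Then:*

*(i) The sequences $(x_k)$ and $(y_k)$ are bounded, $\sum_k\delta_k<\infty$, $y_k-x_k\to0$ and $y_{k+1}-y_k\to0$. In particular, they have the same compact set $\Omega$ of cluster points.*

*(ii) If $\Omega$ contains a solution, then $(x_k)$ converges to it.*

*(iii) For every $w\in K$ there is $a\in\Omega$ with $g(a,w)\ge0$.*

*(iv) Every point of $\Omega\cap\operatorname{int}K$ is a solution.*

*Proof* Let $z$ be any solution. Pseudomonotonicity gives $\langle y_k^*,z-y_k\rangle\le0$. By (5), $\Phi_z(x_k)$ is nonincreasing and $\sum\delta_k<\infty$. Hence $(x_k)$ is bounded, and Lemma 3.2(i) gives $y_k-x_{k-1}\to0$ and $y_k-x_k\to0$. This proves (i).

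If $z\in\Omega$, then $\Phi_z(x_k)\to0$ by Lemma 3.2(ii), and so $x_k\to z$. This proves (ii).

If (iii) failed for some $w$, upper semicontinuity would give $\limsup_k g(y_k,w)<0$. Then (5) would force $\Phi_w(x_k)\to-\infty$, which is impossible.

Finally, let $x_{k_i}\to a\in\operatorname{int}K$. Since $M'$ is continuous at $a$ and $\mu_k\ge\underline\mu$, we get $y^*_{k_i}\to0$. Thus $0\in T(a)$, which proves (iv). □

For the rest of the section we keep these assumptions. Fix a polytope $P\subseteq K$ containing all $x_k$ and $y_k$. Let $N$ be its number of vertices, and set $R_P=N\operatorname{diam}P$. For $a\in P$ let
$$
E_a=\{y\in P:\ g(a,y)\ge0\}.
$$
This set is closed and contains $a$. By (5) and pseudomonotonicity, $\Phi_a$ does not increase at a step with $y_k\in E_a$.

We now show that an iterate which begins a long stay near $a$ must be very close to $E_a$. This plays the part of the boundary argument in [11].

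**Lemma 3.4** *For every $a\in P$ there are $r_a>0$ and $c>0$ with the following property. If $y_k,\dots,y_l\in B(a,r_a)$ and $s=\mu_k+\dots+\mu_l$, then*
$$
d(y_k,E_a)\le R_P\max\Big\{\psi_P(cs),\ \frac{\delta_k}{cs}\Big\}. \tag{6}
$$
*For the exact method one also has*
$$
d(y_k,E_a)\le R_P\,\psi_P\big(c(s-\mu_k)\big). \tag{7}
$$

*Proof* Call a set $V$ of vertices of $P$ *bad* if $\operatorname{co}V\not\subseteq E_a$. For each bad $V$ choose $w_V\in\operatorname{co}V$ with $g(a,w_V)<0$. There are finitely many such points, so we can find $r_a,c>0$ with $g(x,w_V)\le-2c$ for all $x\in K\cap B(a,r_a)$ and all bad $V$. Summing (5) and using $\Phi_{w_V}(x_l)\ge0$, we get
$$
\Phi_{w_V}(x_{k-1})\ge2cs,\qquad \Phi_{w_V}(x_k)\ge2c(s-\mu_k). \tag{8}
$$

We may assume $d(y_k,E_a)>0$. Put $t=d(y_k,E_a)/R_P$. Since $a\in E_a$, we have $t\le1/N$. Write $y_k$ as a convex combination of the vertices, and let $V$ be the nonempty set of vertices whose coefficient is at least $t$. Dropping the other vertices and renormalizing gives a point of $\operatorname{co}V$ whose distance from $y_k$ is less than $Nt\operatorname{diam}P=d(y_k,E_a)$. Hence $V$ is bad.

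Each vertex of $V$ has coefficient at least $t$ in $y_k$, and at most $1$ in $w_V$. Therefore $y_k=(1-t)u+tw_V$ for some $u\in P$. For fixed $x\in\operatorname{int}K$, the nonnegative function $w\mapsto\Phi_w(x)$ differs from $M$ by an affine function. Consequently
$$
t\,\Phi_{w_V}(x)\le(1-t)\Phi_u(x)+t\,\Phi_{w_V}(x)\le\omega_P(t)+\Phi_{y_k}(x).
$$
Taking $x=x_{k-1}$ and using (8), we find $2cst\le\omega_P(t)+\delta_k$. So $cst\le\omega_P(t)$ or $cst\le\delta_k$, which is (6). For the exact method, take $x=x_k=y_k$ to obtain (7). □

**Lemma 3.5** *Let $a\in P$ and $0<r\le r_a$. Suppose that $p_i<q_i$, $p_i\to\infty$, and $y_k\in B(a,r/2)$ for $p_i\le k<q_i$.*

*(i) There are indices $l_i$ with $l_i-q_i\to\infty$ such that, for large $i$, $y_k\in B(a,r)$ for $p_i\le k\le l_i$.*

*(ii) If $M$ is a Dini kernel, then $\sum_{k=p_i+1}^{q_i}\mu_k\,d(y_k,E_a)\to0$.*

*Proof* (i) The numbers $\varepsilon_i=\sup_{k\ge p_i}\|y_{k+1}-y_k\|$ tend to $0$. Take $l_i=q_i+j_i$, where $j_i\to\infty$ and $(j_i+1)\varepsilon_i\le r/2$ for large $i$.

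(ii) Fix a large $i$ and put $s_k=\mu_k+\dots+\mu_{l_i}$. Then $\mu_k\le s_k$, and $\mu_k\psi_P(cs_k)\le\int_{s_{k+1}}^{s_k}\psi_P(cs)\,ds$. By (6),
$$
\sum_{k=p_i+1}^{q_i}\mu_k\,d(y_k,E_a)\le R_P\int_{\underline\mu(l_i-q_i)}^\infty\psi_P(cs)\,ds+\frac{R_P}{c}\sum_{k>p_i}\delta_k .
$$
Both terms tend to $0$. □

## 4 Continuous pseudomonotone maps

We can now prove the main result. The inequality of Theorem 2.1 need not hold near an arbitrary cluster point. We therefore apply it at a cluster point where the iterates leave a suitable closed set.

**Theorem 4.1** *Let $K$ be a polyhedron with nonempty interior and $M$ a Dini kernel. Let $T$ be pseudomonotone and single-valued at each boundary point of $K$; in particular, $T$ may be any continuous pseudomonotone map $K\to\mathbb R^n$. If $S(T,K)\ne\emptyset$, then every sequence $(x_k)$ generated by Algorithm 1 converges to a point of $S(T,K)$.*

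*Proof* By Proposition 3.3(ii), it suffices to find a solution in $\Omega$. Suppose there is none. By Proposition 3.3(iv), $\Omega$ lies in the boundary of $K$. Thus $T$ is single-valued and nonzero on $\Omega$.

*Step 1: choice of an exit point.* Take $b\in\Omega$ and a subsequence $y_{n_i}\to b$. Since $b$ is not a solution, $g(b,w)<0$ for some $w\in K$. Moving $w$ slightly, we may assume $w\in\operatorname{int}K$. The set
$$
U=\{x\in P:\ g(x,w)\ge0\}
$$
is compact and does not contain $b$. By Proposition 3.3(iii), it meets $\Omega$.

For each integer $m>1/d(b,U)$, let $p(m,i)$ be the last index $k\le n_i$ with $d(y_k,U)\le1/m$. Because $U$ meets $\Omega$, this index exists for large $i$ and tends to infinity with $i$. Also $p(m,i)<n_i$ for large $i$.

Let $a_m$ be a cluster point of $(y_{p(m,i)})_i$, and let $a$ be a cluster point of $(a_m)_m$. Then $a\in\Omega\cap U$. Writing $T(a)=\{a^*\}$, we have
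$$
a\ne b,\qquad a^*\ne0,\qquad\langle a^*,w-a\rangle\ge0 .
$$

*Step 2: $\Phi_a$ increases by a fixed amount outside $U$.* Choose $0<r\le r_a$ with $r<\|a-b\|$. By Lemma 3.2, there are $\eta>0$ and $\varepsilon\in(0,r/4)$ such that
$$
\|x_k-a\|\ge r/4\ \Rightarrow\ \Phi_a(x_k)\ge2\eta,\qquad\quad \|x_k-a\|<\varepsilon\ \Rightarrow\ \Phi_a(x_k)\le\eta .
$$
Fix, once and for all, an $m$ with $\|a_m-a\|<\varepsilon$. Put $p_i=p(m,i)$ and pass to a subsequence along which $y_{p_i}\to a_m$. Then $x_{p_i}\to a_m$ as well.

Let $q_i$ be the first index after $p_i$ with $\|y_{q_i}-a\|>r/2$. For large $i$ we have $q_i\le n_i$, $\|x_{p_i}-a\|<\varepsilon$ and $\|x_{q_i}-a\|\ge r/4$. Hence (5) gives
$$
\eta\le\Phi_a(x_{q_i})-\Phi_a(x_{p_i})\le\sum_{k=p_i+1}^{q_i}\mu_k\langle y_k^*,a-y_k\rangle . \tag{9}
$$
By the definition of $p_i$, every $y_k$ in this sum belongs to the compact set
$$
Q=\{x\in P:\ d(x,U)\ge1/m\},
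$$
which does not depend on $i$.

*Step 3: this increase is impossible.* The function $g(\cdot,w)$ has a negative maximum on $Q$, and $T$ is bounded on $Q$. So for small $\tau>0$, the point $w'=w+\tau a^*$ belongs to $K$ and satisfies $g(\cdot,w')<0$ on $Q$. Moreover,
$$
\langle a^*,w'-a\rangle\ge\tau\|a^*\|^2>0 .
$$
Thus Theorem 2.1 applies. Since $E_a=\{y\in P:\langle a^*,y-a\rangle\ge0\}$, it gives
$$
\langle y_k^*,a-y_k\rangle\le C\langle a^*,a-y_k\rangle_+\le C\|a^*\|\,d(y_k,E_a)\qquad(p_i<k\le q_i),
$$
with $C$ independent of $i$ and $k$. By Lemma 3.5(ii), the right side of (9) tends to $0$. This contradicts $\eta>0$. □

The following example shows why the point $a$ had to be chosen with care. Short steps alone do not keep the iterates near a boundary point.

**Example 4.2** Let $K=[0,1]^2$ and $T(s,t)=(e(t),-1)$, where $e(t)=1/(1-\log t)$ and $e(0)=0$. This map is continuous.

It is also pseudomonotone. For $t>0$ it is a positive multiple of the gradient of the convex function $s+t\log t-2t$. If $y$ lies on the edge $t=0$, then $\langle T(y),y-x\rangle\ge0$ for all $x\in K$. If $x$ lies on this edge and $\langle T(x),y-x\rangle\ge0$, then $y$ lies on it too.

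Take the entropy $M(s,t)=\varphi(s)+\varphi(t)$, where $\varphi(u)=u\log u+(1-u)\log(1-u)$. The exact method with $\mu_k=1$ reads
$$
\varphi'(t_k)=\varphi'(t_0)+k,\qquad \varphi'(s_k)=\varphi'(s_0)-\sum_{j=1}^ke(t_j).
$$
Start from $s_0=1/2$ and $\varphi'(t_0)=-m^2$. For $k\le m^2-m$ we have $t_k\le\exp(-m)$ and
$$
\frac1{m^2-k+2}\le e(t_k)\le\frac1m .
$$
All these steps have length $O(1/m)$, while the sum of the $e(t_k)$ tends to infinity with $m$. So an orbit can start arbitrarily near $(1/2,0)$ and travel along the edge, by arbitrarily short steps, to an arbitrarily small neighbourhood of $(0,0)$.

## 5 Multivalued pseudomonotone maps

When $T(a)$ is not a singleton, $E_a$ need not lie in the half-space defined by $a^*$, and Step 3 above breaks down. In this case we use a *modulus of pseudomonotonicity*. For a polytope $P\subseteq K$ and $t\ge0$, set
$$
\rho_P(t)=\sup\{g(x,a)_+:\ a,x,y\in P,\ \ g(a,y)\ge0,\ \ \|x-y\|\le t\}.
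$$
This function is bounded and nondecreasing. If $T$ is pseudomonotone, then $\rho_P(t)\to0$ as $t\to0$. Otherwise, compactness and upper semicontinuity would produce $a,x$ with $g(a,x)\ge0$ and $g(x,a)>0$.

**Theorem 5.1** *Let $K$ be a polyhedron with nonempty interior, $M$ a kernel, and $T$ pseudomonotone with $S(T,K)\ne\emptyset$. Let $(x_k)$ be generated by the exact method with $\underline\mu\le\mu_k\le\bar\mu<\infty$. Suppose that some polytope $P\subseteq K$ containing the iterates satisfies*
$$
\int_0^\infty\rho_P\big(R_P\,\psi_P(s)\big)\,ds<\infty. \tag{10}
$$
*Then $(x_k)$ converges to a point of $S(T,K)$.*

*Proof* Let $x_{p_i}\to a$, and suppose that $(x_k)$ does not converge. Choose $0<r\le r_a$ such that the sequence lies outside $B(a,r)$ infinitely often. Let $q_i$ be the first index after $p_i$ with $\|x_{q_i}-a\|>r/2$, and take $l_i$ from Lemma 3.5(i).

For large $i$ and $p_i<k\le q_i$, (7) gives
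$$
g(x_k,a)\le\rho_P\big(d(x_k,E_a)\big)\le\rho_P\big(R_P\,\psi_P(c\underline\mu(l_i-k))\big).
$$
Summing (5), we obtain
$$
\Phi_a(x_{q_i})\le\Phi_a(x_{p_i})+\bar\mu\sum_{j\ge l_i-q_i}\rho_P\big(R_P\,\psi_P(c\underline\mu j)\big).
$$
The integrand in (10) is nonincreasing, so the series converges and its tails tend to $0$. Also $\Phi_a(x_{p_i})\to0$. This contradicts Lemma 3.2(i).

Hence $\Omega=\{a\}$. By Proposition 3.3(iii), $g(a,w)\ge0$ for every $w\in K$, so $a$ is a solution. □

For monotone or Lipschitz maps one has $\rho_P(t)=O(t)$, and (10) holds for every Dini kernel. In Example 4.2, however, $\rho_K(t)\ge e(t)$ for $t\le1$ and $\psi_K(s)\ge\exp(-s)$, so the integral diverges for $P=K$. Theorem 4.1 requires no such relation between the map and the kernel.

We next verify (10) for two classes of multivalued maps.

**Corollary 5.2** *Let $K$ be a polyhedron with nonempty interior, $M$ a kernel, and $T$ pseudomonotone with $S(T,K)\ne\emptyset$. The exact method with $\underline\mu\le\mu_k\le\bar\mu$ converges to a solution in each of the following cases:*

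*(i) $T$ is weakly monotone on bounded sets, and $M$ is Hölder continuous on bounded sets with an exponent $\beta>1/2$. This includes the entropy.*

*(ii) The graph of $T$ is semialgebraic and $M$ is the entropy.*

*Proof* If $M$ is Hölder on $P$ with exponent $\beta<1$, then $\omega_P(t)=O(t^\beta)$. Hence
$$
\psi_P(s)=O\big(s^{-1/(1-\beta)}\big)\qquad(s\to\infty).
$$
Thus (10) holds if $\rho_P(t)=O(t^\gamma)$ for some $\gamma>1-\beta$.

(i) We may assume $\beta<1$, and we show that $\rho_P(t)=O(\sqrt t)$. Let $A$ bound $T$ on $P$, let $L$ be the constant of weak monotonicity on $P$, and put $D=\operatorname{diam}P$. Take $0<t<1$, points $a,x,y$ as in the definition of $\rho_P(t)$, and $x^*\in T(x)$.

Set $\theta=\sqrt t$ and $u=y+\theta(a-y)$, and choose $u^*\in T(u)$. Since $g(a,u)=(1-\theta)g(a,y)\ge0$, pseudomonotonicity gives $\langle u^*,a-y\rangle\le0$. Hence $\langle u^*,u-x\rangle\le At$. By weak monotonicity,
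$$
\langle x^*,u-x\rangle\le At+L(t+\theta D)^2 .
$$
Since $u-x=\theta(a-x)+(1-\theta)(y-x)$, we conclude that
$$
\theta\langle x^*,a-x\rangle\le\big(2A+L(1+D)^2\big)t .
$$
Dividing by $\theta$ proves the claim.

(ii) By the Tarski–Seidenberg theorem, $\rho_P$ is semialgebraic. A semialgebraic function of one variable that tends to $0$ as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$ [15, Chapter 2]. For the entropy we may take any $\beta\in(0,1)$ with $\beta>1-\gamma$. □

Finally, on a polytope no restriction on the pseudomonotone map is needed if the kernel may depend on it.

**Corollary 5.3** *Let $K$ be a polytope with nonempty interior and let $T$ be pseudomonotone. There is a kernel $M$, depending on $T$, with $\|M'\|\to\infty$ at the boundary of $K$, such that the exact method with $\underline\mu\le\mu_k\le\bar\mu$ converges to a solution from every $x_0\in\operatorname{int}K$.*

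*Proof* A solution exists by Kakutani's theorem, since $K$ is compact. Write $K=\{x:\ell_j(x)\ge0,\ j=1,\dots,J\}$, with nonconstant affine functions satisfying $\ell_j(K)\subseteq[0,1]$.

Choose positive numbers $t_m$ such that $t_1=1$, $t_{m+1}\le t_m/2$, and $\rho_K(R_Kt_m)\le2^{-m}$ for $m\ge2$. Let $\chi:(0,1]\to[1,\infty)$ be continuous and strictly decreasing, with $\chi(t_m)=m$. Put $F(t)=\int_0^t\chi$. Then
$$
F(t_m)\le\sum_{j\ge m}(j+1)t_j\le(2m+4)t_m .
$$
The function $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0+)=\infty$. Hence $M=-\sum_jF\circ\ell_j$ is a kernel whose gradient blows up at the boundary.

For $u,v,t\in[0,1]$, monotonicity, subadditivity and concavity of $F$ give
$$
F((1-t)u+tv)-(1-t)F(u)-tF(v)\le F(t)+tF(u)\le2F(t).
$$
Thus $\omega_K\le2JF$, and so $\psi_K(s)\le t_m$ whenever $s>2J(2m+4)$. For such $s$ and $m\ge2$, the integrand in (10) is at most $2^{-m}$. Therefore (10) holds with $P=K$, and Theorem 5.1 applies. □
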